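# Constrained Dynamical Unbalanced Optimal Transport: Determinism and Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamical unbalanced optimal transport with bounded inputs becomes a linear program once particles are allowed to randomize. We ask whether the randomization can be removed when the initial measure has a density, as in Brenier's theorem. We show that it cannot, even for very simple data. For a controllable linear system in $\mathbb R^3$ with box constraints and quadratic dissipation, there is a reachable target that no deterministic policy reaches. For a single integrator with quadratic cost and speed limits, passing over a polyhedral ridge, the unique optimal plan can split almost every particle. Both examples come from a venetian blind construction. In the other direction, we prove a Brenier theorem under hard constraints, valid for every reachable target. It covers linear systems with box constraints and linear growth rate, and systems with matched nonlinearities and a strongly convex input set. It needs no dual optimizer and allows abnormal extremals.

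**Keywords:** Nonlinear systems, optimal transport, input constraints, Monge problem

## I. Introduction

Optimal transport (OT) describes how to steer a population of identical control systems from one distribution to another. Unbalanced OT also lets the population grow or decay [1], [2]. Wu and Rantzer [3], [4] formulated it for nonlinear systems in which a bounded input drives both motion and growth. They obtained a tight convex relaxation, its Hamilton–Jacobi–Bellman dual, and a description of the reachable measures.

In this relaxation, particles with the same initial state may receive different inputs. For an atomic initial measure this is unavoidable. If the initial measure has a density, one expects a deterministic solution, in which each initial state follows one trajectory. For the quadratic cost this is Brenier's theorem [5]. It extends to Tonelli Lagrangians [6], to control systems with a sufficiently regular value function [7], [8], to unconstrained linear-quadratic problems [9], [10], and to unbalanced problems without hard constraints [2], [11], [12]. These proofs differentiate a dual optimizer. With bounded inputs the cost is infinite outside the reachable set, a dual optimizer may not exist, and optimal trajectories may be abnormal.

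Results under hard constraints mostly concern the single integrator. Optimal maps have been obtained under bounds on the displacement [13]–[15] and around a convex obstacle [16], [17]. They also exist for convex costs that are not strictly convex [18], [19]. In the obstacle problem trajectories do branch. However, they merge first, so the initial state retains enough information to choose the branch.

In this paper we show that this mechanism can fail, and we identify classes of constrained problems for which Brenier's theorem survives.

1. Theorem 1 gives uniqueness and determinism for every reachable target, for two classes of systems with bounded inputs.
2. Theorem 3 gives a linear system with box constraints and quadratic dissipation for which the only feasible plan is randomized. The conclusion is therefore independent of the cost.
3. Theorem 4 gives a balanced problem with $\dot x=u$ and cost $|u|^2$, with speed limits and one polyhedral obstacle, that has no optimal map.

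We are not aware of earlier continuous-time examples of this kind with polynomial data. They rest on Theorem 2, which says that a generic $C^1$ potential compresses a three-dimensional cube into a plane *injectively*, outside a null set.

The exchange argument behind Theorem 1 is a variant of the density-point method of [13], [14], combined with the usual separation proof of the maximum principle. Theorem 2 uses the venetian blinds of Davies [20] and Falconer [21]. Related sets are known to obstruct Sudakov's approach to Monge's problem, see [22], but there the optimal map exists nevertheless.

*Notations:* $|G|$ is the Lebesgue measure of a set $G$, and $a^+=\max\{a,0\}$. Absolute continuity refers to Lebesgue measure. The push-forward of $\mu$ by $T$ is $T_\#\mu$. The norm of $C^1(Q)$ is the largest of the uniform norms of a function and its first partial derivatives. A set is *residual* if it contains a countable intersection of dense open sets.

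## II. Problem setting

Let $X\subseteq\mathbb R^n$ be closed, and let $\mu_0,\mu_1$ be nonzero finite nonnegative measures with compact support in $X$. Consider

$$\partial_t\mu+\nabla\cdot\big(f(t,x,u)\mu\big)=g(t,x,u)\mu,\qquad u(t,x)\in U. \tag{1}$$

**Assumption H1.**

- $U\subset\mathbb R^m$ is compact and convex, with nonempty interior.
- $f,g,L$ are $C^2$, the maps $f,g$ are affine in $u$, and $L\ge0$ is convex in $u$.
- $|f(t,x,u)|\le C(1+|x|)$ on $[0,1]\times\mathbb R^n\times U$.

A pair $(\mu,u)$ is *admissible* if $u$ is a Borel feedback and $(\mu_t)$ is a weakly continuous distributional solution of (1), joining $\mu_0$ to $\mu_1$. The measures $\mu_t$ are nonnegative and supported in a common compact subset of $X$.

**Problem 1.** Minimize $\int_0^1\int L(t,x,u(t,x))\,d\mu_t\,dt$ over admissible pairs.

This is the problem of [3] with $F(t,x)=(f,g)(t,x,U)$. To describe individual particles, let $\mathcal U$ be the set of measurable inputs $[0,1]\to U$, with the $L^2$ distance. An *arc* is a pair $\omega=(x,u)\in\mathbb R^n\times\mathcal U$. Its position $y_\omega$ and logarithmic mass $z_\omega$ solve

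$$\dot y=f(t,y,u),\qquad \dot z=g(t,y,u),\qquad (y,z)(0)=(x,0).$$

We write $q=(y,z)$, $\hat f=(f,g)$ and $\ell=e^zL$. The cost of the arc is $C(\omega)=\int_0^1\ell(t,q_\omega,u)\,dt$.

**Definition 1 (Plan).** A *plan* is a nonnegative measure $\Pi$ on the arcs that stay in $X$, such that

$$\mu_t=\int e^{z_\omega(t)}\,\delta_{y_\omega(t)}\,d\Pi(\omega) \tag{2}$$

holds for $t=0$ and $t=1$. Its cost is $\int C\,d\Pi$. It is *deterministic* if it is the image of $\mu_0$ under a Borel map $x\mapsto(x,u_x)$.

The following equivalence is known [4], [23].

**Lemma 1.** *Assume H1. Every admissible pair is represented through (2), for all $t$, by a plan of the same cost whose arcs follow the feedback. Every plan yields an admissible pair of no larger cost. If a plan exists, then an optimal plan exists.*

**Problem 2 (Monge problem).** Suppose that Problem 1 is feasible and $\mu_0$ is absolutely continuous. Is there a deterministic optimal plan?

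**Remark 1.** A feedback whose closed loop has unique solutions gives a deterministic plan. So does any non-random controller with full memory of the particle's past. A negative answer excludes all such controllers.

## III. Determinism

Call a convex body *strongly convex* if, for $h\ne0$, the function $u\mapsto h\cdot u$ has a unique maximizer $\nu(h)$ on it, and $\nu$ is Lipschitz on the unit sphere. Intervals and ellipsoids are examples. For such a body,

$$|\nu(h)-\nu(h')|\le C\,|h-h'|/|h|\qquad(h,h'\ne0). \tag{3}$$

**Assumption H2.** The Hessian $\partial_u^2L$ is positive definite, and

$$\hat f=Aq+B\,\beta(t,y,u)$$

for constant matrices $A,B$, the last column of $A$ being zero. Moreover, one of the following holds.

- **(a)** $\beta=a(t,y)+b(t,y)u$, where $a,b$ are $C^2$ and $b$ is an invertible $m\times m$ matrix, and $U$ is strongly convex.
- **(b)** $\beta=u$, and $U=U_1\times\dots\times U_k$ is a product of strongly convex bodies.

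The pair $(A,B)$ need not be controllable.

**Theorem 1.** *Assume H1 and H2, and let $X=\mathbb R^n$. Let $\mu_0$ be absolutely continuous, and let $\mu_1$ be any measure for which Problem 1 is feasible. Then the optimal plan is unique and deterministic. In particular, the optimal curve of Problem 1 is unique and has the form*

$$\mu_t=y(t,\cdot)_\#\big(e^{z(t,\cdot)}\mu_0\big),$$

*where, for $\mu_0$-almost every $x$, $(y,z)(\cdot,x)$ is a trajectory of the optimal closed loop starting at $(x,0)$.*

**Remark 2.** Case (a) contains all fully actuated models with an ellipsoidal bound on velocity and growth together, with nonlinear drift and growth rate. It also contains fully actuated mechanical systems with a bound on the norm of the torque and $g=0$. Case (b) contains all linear systems with box constraints and a growth rate linear in $(x,u)$. It includes the Wasserstein–Fisher–Rao Lagrangian $\frac12|v|^2+\frac12\delta^2w^2$ with separate bounds on the speed $|v|$ and the growth rate $w$.

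The proof replaces the gradient of a dual optimizer by a multiplier shared by two arcs. This step needs only H1.

Write $U=U_1\times\dots\times U_k$, where $k=1$ is allowed, and fix $J\subseteq\{1,\dots,k\}$. A *variation* of $\omega=(x,u)$ is an input $u'\in\mathcal U$ with $u'_j=u_j$ for $j\notin J$. Let $q'$ be the trajectory with input $u'$ and *terminal* value $q'(1)=q_\omega(1)$, and put

$$E_\omega(u')=\Big(q'(0)-q_\omega(0),\ \int_0^1\ell(t,q',u')\,dt-C(\omega)\Big).$$

Let $V\subseteq\mathbb R^{n+1}$ be a subspace such that all the maps $E_\omega$ take values in $V\times\mathbb R$. The whole space is always a possible choice. Let $\Lambda_\omega$ be the derivative of $E_\omega$ at $u$, and define the convex cone

$$K(\omega)=\{\theta\,\Lambda_\omega(u'-u)+(0,\rho):\ \theta,\rho\ge0,\ u'\text{ a variation of }\omega\}\subseteq V\times\mathbb R .$$

For a plan $\Pi$, let $\Pi_x$ be the conditional law of the input given $x$, and set $\Pi^{(2)}=\int\delta_x\otimes\Pi_x\otimes\Pi_x\,d\mu_0(x)$.

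**Lemma 2 (Common multiplier).** *Assume H1, let $X=\mathbb R^n$, and let $\mu_0$ be absolutely continuous. Let $\Pi$ be optimal and $(x,u^1,u^2)\in\operatorname{supp}\Pi^{(2)}$. If $K(x,u^1)$ and $K(x,u^2)$ have nonempty interior in $V\times\mathbb R$, then some nonzero $(p_0,\lambda)\in V\times\mathbb R$ is nonnegative, as a linear functional, on both cones.*

Thus, apart from degenerate cones, mass can split only between extremals with the same initial costate. Under H2 such extremals coincide. All proofs are given in the Appendix.

## IV. Generic injectivity

We now prepare the counterexamples. In both, particles from a three-dimensional cube are funnelled into a two-dimensional set, after which they may branch. A saturated input restricts each particle to a curve in that set, and a potential selects a point on the curve.

Let $Z\subset\mathbb R^3$ be a compact box and $I$ a compact interval, and write $x=(\bar x,x_3)$. Let $r(\bar x,s)$ and $c(x,s)$ be smooth near $Z\times I$.

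**Assumption H3.**

- For each $s\in I$, the map $\bar x\mapsto(r(\bar x,s),\partial_sr(\bar x,s))$ is injective.
- $\partial_{x_3}\partial_sc\ne0$ on $Z\times I$.

Let $Q$ be a compact rectangle containing all points $(s,r(\bar x,s))$. For $\psi\in C^1(Q)$ define

$$W_\psi(x,s)=\psi\big(s,r(\bar x,s)\big)-c(x,s).$$

Let $s_\psi(x)$ be the smallest maximizer of $W_\psi(x,\cdot)$ on $I$. It is a Borel function of $x$. Put

$$\sigma_\psi(x)=\big(s_\psi(x),\,r(\bar x,s_\psi(x))\big)\in Q .$$

**Theorem 2.** *Assume H3. Let $\mathcal O\subseteq C^1(Q)$ be a nonempty open set such that, for $\psi\in\mathcal O$ and $x\in Z$, all maximizers of $W_\psi(x,\cdot)$ are interior to $I$. Then, for $\psi$ in a residual subset of $\mathcal O$, there is a Borel set $Z_0\subseteq Z$ of full measure on which the maximizer is unique and $\sigma_\psi$ is injective.*

For smooth $\psi$ the conclusion is false, since $\sigma_\psi$ is then smooth on an open subset of $\mathbb R^3$ and takes values in $\mathbb R^2$. The proof adds small bumps to $\psi$ that are met by curves of some slopes and missed by most curves of other slopes. The selected point then reveals the slope of the curve. The bumps come from the following classical construction [20], [21]. Write $\pi_\alpha(\sigma)=\sigma_2-\alpha\sigma_1$ for the projection along lines of slope $\alpha$.

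**Lemma 3 (Venetian blind).** *Let $\alpha_0<\alpha_1<\alpha_2$ and $\varepsilon>0$. There are a compact set $D$ and an open set $D'$, with $D\subset D'\subseteq(-1,1)\times(-1,2)$, such that*

$$\pi_\alpha D\supseteq[0,1]\quad(\alpha\le\alpha_0),\qquad |\pi_\alpha D'|\le\varepsilon\quad(\alpha_1\le\alpha\le\alpha_2).$$

## V. Randomization

Consider on $X=\mathbb R^3$ the controllable linear system with quadratic dissipation

$$f(x,u)=(x_2,\ u_1,\ u_1+2u_2),\qquad g(x)=-x_3^2,\qquad U=[-1,1]^2. \tag{4}$$

Our main result is that this system needs randomization.

**Theorem 3.** *Let $\mu_0$ be any absolutely continuous measure on the cube $Z=[0,\frac1{20}]^2\times[\frac9{20},\frac12]$. There is a measure $\mu_1$ such that exactly one plan for (4) joins $\mu_0$ to $\mu_1$. This plan spreads the mass of $\mu_0$-almost every initial state over a segment. Hence, for every $L$, Problem 1 is feasible but no deterministic plan exists.*

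With any linear growth rate in place of $-x_3^2$, Theorem 1(b) would apply to every cost with $\partial_u^2L>0$. Variants of (4) show that two other hypotheses of Theorem 1 cannot be dropped.

**Corollary 1.** *Let $\mu_0$ be as in Theorem 3.*

1. *Theorem 3 also holds for $f=(x_2+u_3,\,u_1,\,u_1+2u_2)$, $g=u_4-x_3^2$ and $U=[-1,1]^4$. These dynamics satisfy H2(a), except that $U$ is a box.*
2. *For $f$ and $U$ as in (4), $g=0$ and $L=x_3^2$, there is a target for which the optimal plan is unique and not deterministic.*
3. *The set of targets that (4) reaches from $\mu_0$ by deterministic plans is not convex.*

The absence of state constraints cannot be dropped either. The next example describes vehicles with separate horizontal and vertical speed limits that fly over a ridge with minimal energy.

**Theorem 4.** *Let $f=u$, $g=0$, $L=|u|^2$, and*

$$U=\{u_1^2+u_2^2\le1,\ |u_3|\le1\},\qquad X=\{x\in[-1,1]^3:\ x_3\ge-2|x_2|\}.$$

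*There is a cube $Z\subset X$ with the following property. For every absolutely continuous $\mu_0$ on $Z$, there is a feasible $\mu_1$ for which the optimal plan is unique and spreads the mass of $\mu_0$-almost every initial state over a circular arc. In particular, there is no optimal transport map.*

## VI. Conclusion

Under hard constraints, a density for the initial measure does not guarantee a deterministic solution of the transport problem. It does so for the two classes of Theorem 1, up to the boundary of the reachable set. With separate limits on two actuators, one quadratic dissipation term or one obstacle can make randomization necessary. The relaxation of [3], [4] then contains solutions that no deterministic controller implements.

Our targets are obtained from potentials that are only $C^1$. We do not know whether the same failure occurs when both marginals have densities. Extending Theorem 1(a) to unmatched nonlinearities is also open.

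## Appendix

### Proof of Lemma 1

By [23, Theorem 1.1], in the form [4, Proposition 2], a nonnegative solution of (1) with bounded Borel coefficients is a superposition of weighted characteristics of initial weight one. The weights are positive, so almost all these characteristics stay in $X$. This is the first claim.

Given a plan, define $\mu_t$ by (2). Let the feedback at $(t,x)$ be the conditional mean of $u(t)$, given $y_\omega(t)=x$, under $e^{z_\omega(t)}\Pi$. Equation (1) holds because $f,g$ are affine in $u$. Jensen's inequality bounds the cost.

Finally, give $\mathcal U$ the weak topology, which has the same Borel sets. The arcs that start in $\operatorname{supp}\mu_0$ and stay in $X$ then form a compact metrizable space. On it $q_\omega$ is continuous and $C$ is lower semicontinuous. Hence the minimum is attained. ∎

### Proof of Lemma 2

*Step 1: moving the initial point.* Let $(\xi,\kappa)$ be interior to $K(\omega)$, where $\omega=(x,u)$. We claim that there are a neighborhood $O$ of $\omega$ and $\varepsilon_0>0$ such that, for $\tilde\omega\in O$ and $0<\varepsilon<\varepsilon_0$, some variation $u'$ of $\tilde\omega$ satisfies

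$$E_{\tilde\omega}(u')\in\{\varepsilon\xi\}\times(-\infty,\varepsilon\kappa]. \tag{5}$$

Choose $\delta>0$ and a simplex $\Delta\subseteq V$ containing the closed $\delta$-ball about $\xi$, whose vertices $\xi_i$ satisfy $(\xi_i,\kappa-\delta)\in K(\omega)$. There are $\theta_i\ge0$ and variations $v^i$ of $\omega$ with

$$\theta_i\Lambda_\omega(v^i-u)=(\xi_i,\kappa_i),\qquad\kappa_i\le\kappa-\delta .$$

Let $P_J$ be the projection onto the input components in $J$. For $\tilde\omega=(\tilde x,\tilde u)$ and $\xi'\in\Delta$ with barycentric coordinates $t_i$, set

$$u'=\tilde u+\varepsilon\sum_it_i\theta_iP_J(v^i-\tilde u).$$

For small $\varepsilon$ this is a variation of $\tilde\omega$. Since the data are $C^2$,

$$\varepsilon^{-1}E_{\tilde\omega}(u')=\sum_it_i\theta_i\Lambda_{\tilde\omega}P_J(v^i-\tilde u)+O(\varepsilon),$$

uniformly for $\tilde\omega$ near $\omega$. As $\tilde\omega\to\omega$, the coefficients of the linearized system converge in $L^2$, so the sum tends to $(\xi',\sum t_i\kappa_i)$ uniformly on $\Delta$.

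For $O$ and $\varepsilon_0$ small, the last component of $\varepsilon^{-1}E_{\tilde\omega}(u')$ is therefore at most $\kappa$. Its first component is a continuous map $T:\Delta\to V$ with $|T(\xi')-\xi'|\le\delta$. Brouwer's theorem, applied to $\xi'\mapsto\xi+\xi'-T(\xi')$ on the $\delta$-ball, gives a point where $T=\xi$. This proves (5). By the Jankov–von Neumann selection theorem, $u'$ can be chosen as a universally measurable function of $\tilde\omega$.

Write $\xi=(\xi_y,\xi_z)$. Relation (5) says that a unit mass starting at $\tilde x$ can be replaced by a mass $e^{\varepsilon\xi_z}$ starting at $\tilde x+\varepsilon\xi_y$. The terminal position and terminal mass are unchanged, and the cost increases by at most $\varepsilon\kappa$.

*Step 2: exchange.* Put $K_i=K(x,u^i)$, and suppose that $\operatorname{int}K_1$ meets $-\operatorname{int}K_2$. By openness, there are

$$(\xi,\kappa_1)\in\operatorname{int}K_1,\qquad(-\xi,\kappa_2)\in\operatorname{int}K_2,\qquad\kappa_1+\kappa_2<0 .$$

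Let $O_1,O_2$ be the corresponding neighborhoods from Step 1, and let $\rho_i$ be the density of the initial marginal of $\Pi|_{O_i}$. Since $(x,u^1,u^2)\in\operatorname{supp}\Pi^{(2)}$, there are $\delta>0$ and a bounded set $G$ with $|G|>0$ on which $\rho_1,\rho_2\ge4\delta$. Translations are continuous in $L^1$, so $G_\varepsilon=G\cap(G-\varepsilon\xi_y)$ has positive measure for small $\varepsilon$. We may also assume $e^{\varepsilon\xi_z}\le2$.

Choose measures $\Pi_i\le\frac12\Pi|_{O_i}$ whose initial marginals have the densities

$$\delta\,\mathbf 1_{G_\varepsilon}\qquad\text{and}\qquad\delta e^{\varepsilon\xi_z}\,\mathbf 1_{G_\varepsilon+\varepsilon\xi_y},$$

respectively. Apply the replacement of Step 1 to $\Pi_1$ with $\xi$ and to $\Pi_2$ with $-\xi$. The two initial marginals are interchanged and the terminal measure is unchanged. We obtain a new plan, whose cost minus that of $\Pi$ is at most

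$$\varepsilon\delta|G_\varepsilon|\big(\kappa_1+e^{\varepsilon\xi_z}\kappa_2\big).$$

This is negative for small $\varepsilon$, a contradiction. Hence the open convex cones $\operatorname{int}K_1$ and $-\operatorname{int}K_2$ are disjoint. A separating functional is the required $(p_0,\lambda)$. ∎

### Proof of Theorem 1

It suffices to show that every optimal plan is deterministic. Indeed, the average of two different deterministic optimal plans would be optimal and not deterministic. The remaining assertions follow from Lemma 1.

Suppose that an optimal $\Pi$ is not deterministic. Then $\operatorname{supp}\Pi^{(2)}$ contains a point $(x,u^1,u^2)$ with $u^1\ne u^2$. In case (a) take $k=1$. Let

$$J=\{j:\ u^1_j\ne u^2_j\text{ in }L^2\}.$$

Let $B_j$ be the block of columns of $B$ belonging to $U_j$. Let $V_j$ be the controllable subspace of $(A,B_j)$, and put $V=\sum_{j\in J}V_j$. For any variation of any arc,

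$$\tfrac d{dt}(q'-q)\in A(q'-q)+V,\qquad(q'-q)(1)=0 .$$

Since $AV\subseteq V$, the maps $E_\omega$ take values in $V\times\mathbb R$.

*Step 1: multipliers.* Given an arc $\omega=(x,u)$ and $(p_0,\lambda)\in V\times\mathbb R$, solve along the arc

$$\dot p=-(\partial_q\hat f)^\top p+\lambda\,\partial_q\ell,\qquad p(0)=p_0. \tag{6}$$

Integration by parts in the linearized equation gives

$$(p_0,\lambda)\cdot\Lambda_\omega(u'-u)=\int_0^1\big(\lambda\,\partial_u\ell-(\partial_u\hat f)^\top p\big)\cdot(u'-u)\,dt. \tag{7}$$

Suppose $(p_0,\lambda)$ is nonnegative on $K(\omega)$. Then $\lambda\ge0$. By (7) and concavity, for almost every $t$ the components $(u_j(t))_{j\in J}$ maximize $p\cdot\hat f-\lambda\ell$, the other components being fixed.

Suppose now that $(p_0,\lambda)$ vanishes on $K(\omega)$. Then $\lambda=0$. Since each $U_j$ has nonempty interior, and $b$ is invertible in case (a), (7) gives $B_j^\top p\equiv0$ for $j\in J$. In both cases (6) becomes $\dot p=-A^\top p$. Thus $p_0\perp V$, so $p_0=0$. It follows that every $K(\omega)$ has nonempty interior in $V\times\mathbb R$.

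Lemma 2 now gives a common nonzero $(p_0,\lambda)$. Let $(q^i,p^i)$ be the state and costate along $(x,u^i)$. They have the same initial value for $i=1,2$.

*Step 2: the case $\lambda>0$.* The function being maximized is uniformly strongly concave in the input, for $(q,p)$ in compact sets. Its maximizer is therefore locally Lipschitz in $(q,p)$, uniformly in $t$. The input components outside $J$ are common to both arcs. Hence $(q^1,p^1)$ and $(q^2,p^2)$ solve the same locally Lipschitz differential equation. This gives $u^1=u^2$, a contradiction.

*Step 3: the case $\lambda=0$ under H2(b).* Here $p^1=p^2=e^{-A^\top t}p_0$. Since $0\ne p_0\in V$, there is $j\in J$ with $p_0\not\perp V_j$. The analytic function $B_j^\top p^1(t)$ then has finitely many zeros in $[0,1]$. At almost every other time, $u^1_j(t)$ and $u^2_j(t)$ both equal the unique maximizer of the same linear function on $U_j$. This contradicts $j\in J$.

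*Step 4: the case $\lambda=0$ under H2(a).* Put $h^i=B^\top p^i$ and $M^i=(\partial_q\beta)^\top$, evaluated along the $i$-th arc. Then

$$\dot p^i=-A^\top p^i-M^ih^i. \tag{8}$$

This linear equation leaves $V^\perp$ invariant in both time directions, so $p^i(t)\notin V^\perp$ for all $t$.

Let $t_0<1$ be the largest time such that $u^1=u^2$ almost everywhere on $[0,t_0]$. The states and costates agree at $t_0$. The analytic function

$$h^0(t)=B^\top e^{-A^\top(t-t_0)}p^1(t_0)$$

is not identically zero. Let $d\ge0$ be its order of vanishing at $t_0$. By (8), $|h^i(t)-h^0(t)|\le C\int_{t_0}^t|h^i|$. Gronwall's inequality gives $h^i=h^0+O((t-t_0)^{d+1})$. Thus, on a short interval to the right of $t_0$,

$$C^{-1}(t-t_0)^d\le|h^i(t)|\le C(t-t_0)^d. \tag{9}$$

Let $\Theta(t)=\int_{t_0}^t|u^1-u^2|$. Then $|q^1-q^2|\le C\Theta$ and $|M^1-M^2|\le C(\Theta+|u^1-u^2|)$. Moreover,

$$\tfrac d{dt}(p^1-p^2)=-(A^\top+M^2B^\top)(p^1-p^2)-(M^1-M^2)h^1 .$$

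With (9), this yields $|p^1-p^2|\le C(t-t_0)^d\,\Theta(t)$.

The maximum condition reads $u^i=\nu\big(b(t,y^i)^\top h^i\big)$. The two arguments of $\nu$ differ by at most $C(t-t_0)^d\Theta$, and their norms are at least $C^{-1}(t-t_0)^d$. By (3), $\dot\Theta\le C\Theta$. Hence $\Theta$ vanishes to the right of $t_0$, contrary to the choice of $t_0$. ∎

### Proof of Lemma 3

Let $\varepsilon'=\varepsilon(\alpha_1-\alpha_0)/2$. Choose slopes $\alpha_2=\gamma_1>\dots>\gamma_N=\alpha_1$ with gaps at most $\varepsilon'$. Put $v_0=(0,1)$ and $v_j=(1,\gamma_j)/(\gamma_j-\alpha_0)$. Then

$$\pi_\alpha v_0=1,\qquad\pi_\alpha v_j=\frac{\gamma_j-\alpha}{\gamma_j-\alpha_0}.$$

For $\alpha\le\alpha_0$ these numbers are nondecreasing in $j$.

We construct sets $D_j$ with nested open neighborhoods $D_j'$. Each $D_j$ is a finite union of segments $[P,P+lv_j]$ whose weights $l$ add up to one. Start with $D_0=[0,v_0]$ and $D_0'=(-1,1)\times(-1,2)$.

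To obtain $D_j$, subdivide the segments of $D_{j-1}$ and replace each piece $[P,P+lv_{j-1}]$ by $[P,P+lv_j]$. If the pieces are short enough, then $D_j\subset D'_{j-1}$. For $\alpha\le\alpha_0$ we have $\pi_\alpha D_j\supseteq\pi_\alpha D_{j-1}$. For $|\alpha-\gamma_j|\le\varepsilon'$ we have $|\pi_\alpha D_j|\le|\pi_\alpha v_j|\le\varepsilon/2$. Since there are finitely many segments, a thin neighborhood $D_j'\subseteq D'_{j-1}$ of $D_j$ satisfies $|\pi_\alpha D_j'|\le\varepsilon$ for all these $\alpha$. Take $D=D_N$ and $D'=D_N'$. ∎

### Proof of Theorem 2

*Step 1: uniqueness of the maximizer.* Assume $\partial_{x_3}\partial_sc>0$; the other sign is symmetric. Fix $\psi$ and $\bar x$, and let $s,s'$ be maximizers for $x_3<x_3'$. Adding the two optimality inequalities gives

$$\int_{x_3}^{x_3'}\int_s^{s'}\partial_{x_3}\partial_sc\le0,$$

so $s'\le s$. The open intervals between the smallest and largest maximizers are therefore disjoint for different $x_3$, and only countably many are nonempty. Hence the maximizer is unique for almost every $x$. In particular, $\psi_k\to\psi$ implies $s_{\psi_k}\to s_\psi$ almost everywhere.

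*Step 2: reduction to a density statement.* Let $\alpha_\psi(x)=\partial_sr(\bar x,s_\psi(x))$ be the slope at the selected point. For $\gamma\in\mathbb Q$ and continuous $\theta:Q\to[0,1]$, define

$$\mathcal E_\gamma(\psi,\theta)=\int_Z\Big[\big(1-\theta(\sigma_\psi)\big)(\gamma-\alpha_\psi)^++\theta(\sigma_\psi)(\alpha_\psi-\gamma)^+\Big]dx .$$

By Step 1 and dominated convergence, this is continuous in $\psi$. So the sets

$$\mathcal G_{\gamma,k}=\{\psi\in\mathcal O:\ \mathcal E_\gamma(\psi,\theta)<2^{-k}\text{ for some }\theta\}$$

are open. Step 3 shows that they are dense.

Let $\psi$ belong to all of them, with corresponding functions $\theta_{\gamma,k}$. The integrals are summable in $k$, so the integrands tend to zero almost everywhere. Thus there is a Borel set $Z_0$ of full measure on which the maximizer is unique and, for every rational $\gamma$,

$$\lim_{k\to\infty}\theta_{\gamma,k}(\sigma_\psi(x))=\begin{cases}1,&\alpha_\psi(x)<\gamma,\\0,&\alpha_\psi(x)>\gamma.\end{cases}$$

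Let $x,x'\in Z_0$ have the same image under $\sigma_\psi$. No rational number lies strictly between their slopes, so the slopes are equal. The first part of H3 gives $\bar x=\bar x'$. Their common maximizer $s$ is interior and $\psi$ is $C^1$. The first-order condition therefore gives $\partial_sc(x,s)=\partial_sc(x',s)$. The second part of H3 gives $x_3=x_3'$.

*Step 3: density.* Fix $\gamma$, a smooth $\psi\in\mathcal O$, and $\varepsilon>0$. We find $\psi'$ arbitrarily close to $\psi$, and $\theta$, with $\mathcal E_\gamma(\psi',\theta)\le C\varepsilon$, where $C$ is independent of $\varepsilon$. Since smooth functions are dense in $C^1(Q)$, this suffices.

For fixed $\bar x$, the equation $\partial_sW_\psi=0$ defines $x_3$ as a smooth function of $s$. Its critical points are the points where $\partial_s^2W_\psi=0$. By Sard's theorem and Step 1, the maximum is unique and nondegenerate for almost every $x$. Hence there are $\kappa\in(0,1)$ and $Z_\kappa\subseteq Z$, with $|Z\setminus Z_\kappa|<\varepsilon$, such that

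$$\kappa\,(s-s_\psi(x))^2\le W_\psi(x,s_\psi(x))-W_\psi(x,s)\le\kappa^{-1}(s-s_\psi(x))^2 \tag{10}$$

for $x\in Z_\kappa$ and $s\in I$. By compactness, $s_\psi$ stays at a positive distance from the endpoints of $I$.

Put $R=\sqrt8/\kappa>2$. Apply Lemma 3 with $\alpha_0=\gamma-\varepsilon$, $\alpha_1=\gamma+\varepsilon$, some $\alpha_2>\max\{\alpha_1,\max\partial_sr\}$, and tolerance $\varepsilon/(2R+3)$. Let $h:\mathbb R^2\to[0,1]$ be smooth and $\mathbb Z^2$-periodic, equal to $1$ on $D+\mathbb Z^2$ and to $0$ outside $D'+\mathbb Z^2$. It has two properties.

- **(P1)** If $\alpha\le\alpha_0$ and $\zeta\in\mathbb R^2$, then $h(\zeta+\rho(1,\alpha))=1$ for some $|\rho|\le2$.
- **(P2)** If $\alpha\in[\alpha_1,\alpha_2]$ and $\zeta$ is uniformly distributed modulo $\mathbb Z^2$, then with probability at least $1-\varepsilon$ we have $h(\zeta+\rho(1,\alpha))=0$ for all $|\rho|\le R$.

For (P1), choose an integer $i$ with $|i-\zeta_1|\le1$. The column $D+(\{i\}\times\mathbb Z)$ projects onto $\mathbb R$ under $\pi_\alpha$. So the line meets it, at a point whose first coordinate is within $1$ of $i$. For (P2), fix $\zeta_1$. The segment can meet at most $2R+3$ columns of $D'+\mathbb Z^2$, and it meets each with probability at most $|\pi_\alpha D'|$.

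For $\delta>0$ and $w\in[0,1]^2$, define

$$h_{\delta,w}(\sigma)=h(\sigma/\delta+w),\qquad\psi'=\psi+8\kappa^{-1}\delta^2h_{\delta,w},\qquad\theta=\min\{1,3h_{\delta,w}\}.$$

Below, $h$ and $\kappa$ are fixed and $\delta\to0$. All terms $O(\delta)$ are uniform in $x$ and $w$. In particular, $\|\psi'-\psi\|_{C^1}=O(\delta)$.

Fix $x\in Z_\kappa$, and write $s=s_\psi(x)$, $\alpha=\alpha_\psi(x)$ and $\zeta=\sigma_\psi(x)/\delta+w$. The lower bound in (10) gives $|s_{\psi'}(x)-s|\le R\delta$. Hence $\alpha_{\psi'}(x)=\alpha+O(\delta)$. By Taylor's formula,

$$h_{\delta,w}\big(s+\delta\rho,\ r(\bar x,s+\delta\rho)\big)=h\big(\zeta+\rho(1,\alpha)\big)+O(\delta),\qquad|\rho|\le R. \tag{11}$$

We estimate the integrand of $\mathcal E_\gamma(\psi',\theta)$ at $x$.

If $\alpha\le\gamma-\varepsilon$, test $W_{\psi'}$ at the point given by (P1). By (10) and (11),

$$8\kappa^{-1}\delta^2\,h_{\delta,w}(\sigma_{\psi'}(x))\ \ge\ \max_IW_{\psi'}(x,\cdot)-W_\psi(x,s)\ \ge\ \kappa^{-1}\delta^2\big(8-4-O(\delta)\big).$$

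For small $\delta$ this gives $\theta(\sigma_{\psi'}(x))=1$, and the integrand vanishes.

If $\alpha\ge\gamma+\varepsilon$, then (P2) and (11) give $\theta(\sigma_{\psi'}(x))=O(\delta)$ outside a set of $w$ of measure at most $\varepsilon$. Outside that set the integrand is $O(\delta)$.

If $|\alpha-\gamma|<\varepsilon$, the integrand is at most $\varepsilon+O(\delta)$.

For all $x\in Z$ and all $w$, the integrand is at most $\max|\partial_sr-\gamma|$. Therefore the average of $\mathcal E_\gamma(\psi',\theta)$ over $w$ is at most $C\varepsilon+O(\delta)$. Take $\delta$ small, and then a value of $w$ at which the average is not exceeded. ∎

### Proof of Theorem 3

Let $Q=[-3,3]^2$ and $M=1000$. Let $\mathcal O$ be the open unit ball of $C^1(Q)$ about $\psi_0(\sigma)=M(\sigma_2-\frac34\sigma_1)$. Define the $C^1$ function

$$\chi(\eta)=\int_{1/2}^1\big((\eta-1+t)^+\big)^2dt .$$

For $\psi\in\mathcal O$ and $x\in Z$, we maximize over $u\in\mathcal U$ the reward

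$$\mathcal R(x,u)=\psi\big(y_2(1),y_1(1)\big)+\chi\big(y_3(1)\big)-\int_0^1y_3^2\,dt .$$

Maximizers exist by weak compactness.

*Step 1: the first input.* The gradient of $\mathcal R$ with respect to $u_1(\cdot)$ is

$$S(t)=\partial_1\psi+(1-t)\,\partial_2\psi+\chi'(y_3(1))-2\int_t^1y_3 ,$$

where the derivatives of $\psi$ are taken at the endpoint. Every trajectory satisfies $|y_3|\le4$. Hence

$$|S(t)-M(\tfrac14-t)|\le14,\qquad\dot S\le-M+9<0 .$$

By first-order optimality, every maximizer has $u_1=1$ before some time $\tau$ and $u_1=-1$ after it, with $|\tau-\frac14|\le14/M$.

For an input of this form, put $s=y_2(1)=x_2+2\tau-1$. Then

$$y_1(1)=r(\bar x,s):=x_1+x_2+\tfrac12-\tfrac14(1+x_2-s)^2 .$$

For a maximizer, $s$ is interior to $I=[-\frac35,-\frac25]$. Conversely, every $s\in I$ corresponds to a time $\tau=(s+1-x_2)/2$ in $(0,\frac3{10}]$. In particular, $\tau<x_3$.

*Step 2: the second input.* Fix $s\in I$ and the corresponding $u_1$. On $[0,\frac12]$ we have

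$$y_3(t)\ge m(t):=x_3+\int_0^t(u_1-2).$$

The function $m$ has slope $-1$ before $\tau$ and $-3$ after it, and reaches zero before $t=\frac12$. Therefore

$$\int_0^{1/2}y_3^2\,dt\ \ge\ c(x,s):=\tfrac13x_3^3-\tfrac29(x_3-\tau)^3,$$

with equality exactly when $y_3=m^+$ on $[0,\frac12]$.

On $[\frac12,1]$ we have $\dot y_3\le1$. With $\eta=y_3(1)$, it follows that $\int_{1/2}^1y_3^2\ge\chi(\eta)$. Equality holds exactly when $y_3(t)=(\eta-1+t)^+$ on this interval.

The two equalities can hold together exactly when $\eta\in[0,\frac12]$. The resulting trajectories are admissible, since $u_2=\frac12$ holds $y_3$ at zero after the switch. Thus $\mathcal R\le W_\psi(x,s)$, with equality for exactly one input for each $\eta\in[0,\frac12]$.

Together with Step 1, this describes all maximizers of $\mathcal R(x,\cdot)$. They are given by a maximizer $s$ of $W_\psi(x,\cdot)$ on $I$ and an arbitrary $\eta\in[0,\frac12]$. It also shows that all such $s$ are interior to $I$.

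*Step 3: the target.* Assumption H3 holds. Indeed, $\partial_sr=\frac12(1+x_2-s)$ determines $x_2$, the value of $r$ then determines $x_1$, and

$$\partial_{x_3}\partial_sc=\tfrac23(x_3-\tau)>0 .$$

By Theorem 2 and Baire's theorem, we can fix $\psi\in\mathcal O$ and a set $Z_0$ as in that theorem. For $x\in Z_0$, the maximizing arcs form a Borel family $\omega(x,\eta)$, $\eta\in[0,\frac12]$. The endpoint of $\omega(x,\eta)$ satisfies

$$(y_2(1),y_1(1))=\sigma_\psi(x),\qquad y_3(1)=\eta .$$

It is therefore an injective function of $(x,\eta)$.

Let $\varrho$ be the uniform probability on $[0,\frac12]$. Let $\Pi^*$ be the image of $\mu_0\otimes\varrho$ under $\omega(\cdot,\cdot)$, and let $\mu_1$ be its terminal measure.

*Step 4: uniqueness.* Put

$$\phi_1(y)=\exp\big(\psi(y_2,y_1)+\chi(y_3)\big),\qquad\phi_0(x)=\exp\max_u\mathcal R(x,u).$$

Every arc from $Z$ satisfies $e^{z_\omega(1)}\phi_1(y_\omega(1))\le\phi_0(x)$, with equality exactly for the maximizers. For any plan $\Pi$ from $\mu_0$ to $\mu_1$,

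$$\int\Big[\phi_0(x)-e^{z_\omega(1)}\phi_1(y_\omega(1))\Big]d\Pi=\int\phi_0\,d\mu_0-\int\phi_1\,d\mu_1 .$$

The right side is zero, as one sees by taking $\Pi=\Pi^*$. Hence $\Pi$ is concentrated on the arcs $\omega(x,\eta)$ with $x\in Z_0$.

On this family the endpoint map is Borel and injective, so it has a Borel inverse on its image. By (2), $\mu_1$ determines $e^{z_\omega(1)}\Pi$, and hence $\Pi$. Thus $\Pi=\Pi^*$. ∎

### Proof of Corollary 1

For 1), add $\int_0^1u_4$ to $\mathcal R$. The gradients with respect to $u_3$ and $u_4$ are $\partial_2\psi>0$ and $1$, so every maximizer has $u_3=u_4=1$. This changes $r$ and $c$ by constants, and the proof of Theorem 3 applies.

For 2), use the same arcs and the same $\Pi^*$, now with $g=0$. Every arc from $Z$ with endpoint $y$ has cost at least $\log\phi_1(y)-\log\phi_0(x)$, with equality exactly for the maximizers of $\mathcal R$. So $\Pi^*$ is optimal for its marginals, and every optimal plan is concentrated on the arcs $\omega(x,\eta)$. Uniqueness follows as in Step 4.

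For 3), note that Steps 3 and 4 apply to any probability $\varrho$ on $[0,\frac12]$. The choices $\delta_0$ and $\delta_{1/2}$ give deterministic plans. The average of their targets corresponds to $\varrho=\frac12(\delta_0+\delta_{1/2})$, and its only plan is not deterministic. ∎

### Proof of Theorem 4

Put

$$x^0=(-\tfrac3{10},-\tfrac25,-\tfrac14),\qquad y^0=(\tfrac25,\tfrac3{10},-\tfrac12),\qquad\sigma^0=(0,\tfrac12).$$

The points $x^0,y^0$ are interior to $X$ and lie on opposite sides of the ridge. Let $I=[-\frac1{10},\frac1{10}]$ and $Q=I\times[\frac25,\frac35]$. For a point $x$, write $d_x(s)=\sqrt{(s-x_1)^2+x_2^2}$.

*Step 1: crossing the ridge.* Consider an arc in $X$ from $x$ near $x^0$ to $y$ near $y^0$. At some time $\tau$ it is at a point $(s,0,h)$ with $h\ge0$. The speed limits give

$$d_x(s)\le\tau,\qquad d_y(s)\le1-\tau,\qquad|y_3|\le1-\tau. \tag{12}$$

Write $\sigma=(s,\tau)$. By Jensen's inequality and $x_3,y_3<0$, the cost is at least $c_x^-(\sigma)+c_y^+(\sigma)$, where

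$$c_x^-(\sigma)=\frac{d_x(s)^2+x_3^2}{\tau},\qquad c_y^+(\sigma)=\frac{d_y(s)^2+y_3^2}{1-\tau}.$$

Equality holds exactly when $h=0$ and the velocity is constant before and after $\tau$.

By convexity, $d_{x^0}(s)\ge\frac12+\frac35s$ and $d_{y^0}(s)\ge\frac12-\frac45s$. For $(x,y)=(x^0,y^0)$, the inequalities (12) therefore imply

$$\tfrac35s\le\tau-\tfrac12\le\min\{0,\tfrac45s\},$$

which forces $\sigma=\sigma^0$. By compactness, there are a cube $Z$ about $x^0$ and a small neighborhood $Y$ of $y^0$, both in $X$, such that (12) implies $\sigma\in Q$ whenever $x\in Z$ and $y\in Y$.

For $\sigma=(s,\tau)$ and $\eta\in(0,1)$, define

$$y(\sigma,\eta)=(s,0,0)+(1-\tau)\big(\eta,\ \sqrt{1-\eta^2},\ -1\big).$$

This map is injective on $Q\times(0,1)$, and $y(\sigma^0,\frac45)=y^0$. Choose a neighborhood $Q'\subset\operatorname{int}Q$ of $\sigma^0$ and an interval $N\subseteq[\frac7{10},\frac9{10}]$ about $\frac45$ with $y(Q'\times N)\subseteq Y$.

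*Step 2: the ascent.* Set $r(\bar x,s)=d_x(s)$ and $c(x,s)=r+x_3^2/r$. After shrinking $Z$, all curves $(s,r)$ lie in $Q$, and $\partial_sr=(s-x_1)/r>0$ on $Z\times I$. The pair $(r,\partial_sr)$ determines $x_1$, and then the negative number $x_2$. Also

$$\partial_{x_3}\partial_sc=-2x_3\,\partial_sr/r^2\ne0 .$$

So H3 holds.

Let $\mathcal O$ be the open unit ball of $C^1(Q)$ about $\psi_0(s,\tau)=M(\frac35s-\tau)$. As $M\to\infty$, the function $W_\psi/M$ tends to $\frac35s-d_x(s)$, uniformly in $x$, $s$ and $\psi\in\mathcal O$. For $x=x^0$ the limit has the unique maximizer $s=0$. Shrink $Z$ again and take $M$ large. Then every maximizer gives a point $(s,r)\in Q'$. Fix $\psi\in\mathcal O$ and $Z_0$ as in Theorem 2.

For large $M$, the function $\psi-c_x^-$ is strictly decreasing in $\tau$ on $Q$. Hence, for $x\in Z_0$ and $\sigma\in Q$ with $\tau\ge d_x(s)$,

$$\psi(\sigma)-c_x^-(\sigma)\le\phi_0(x):=\max_IW_\psi(x,\cdot), \tag{13}$$

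with equality exactly at $\sigma=\sigma_\psi(x)$.

*Step 3: the descent.* Let $y=y(\bar\sigma,\eta)$ with $\bar\sigma\in Q'$ and $\eta\in N$. Let $\sigma\in Q$ satisfy the last two inequalities in (12), and write $\sigma-\bar\sigma=(\Delta s,\Delta\tau)$. Both inequalities are equalities at $\bar\sigma$, where the convex function $d_y$ has derivative $-\eta$. Thus

$$\eta\,\Delta s-\Delta\tau\ge0,\qquad-\Delta\tau\ge0 .$$

On $Q$ we have $\nabla(\psi+c_y^+)=M(\frac35,-1)+O(1)$, with a bound independent of $M$ and of $\psi\in\mathcal O$. Since $\eta\ge\frac7{10}$, for large $M$ this gradient is everywhere a combination of $(\eta,-1)$ and $(0,-1)$ with strictly positive coefficients. Integrating along the segment from $\bar\sigma$ to $\sigma$ gives

$$\psi(\sigma)+c_y^+(\sigma)\ge\phi_1(y):=\psi(\bar\sigma)+c_y^+(\bar\sigma), \tag{14}$$

with equality exactly at $\sigma=\bar\sigma$.

*Step 4: the plan.* For $x\in Z_0$ and $\eta\in N$, write $\sigma_\psi(x)=(s,\tau)$. Let $\omega(x,\eta)$ move with constant velocity from $x$ to $(s,0,0)$ during $[0,\tau]$, and then with constant velocity to $y(\sigma_\psi(x),\eta)$.

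Both horizontal speeds equal one. The vertical speeds are $|x_3|/\tau<1$ and $1$. The arc stays in $X$, because each of the halves $X\cap\{\pm x_2\ge0\}$ is convex.

Let $\varrho$ be the uniform probability on $N$, and let $\Pi^*$ be the image of $\mu_0\otimes\varrho$ under $\omega(\cdot,\cdot)$. Let $\mu_1$ be its terminal measure.

By Step 1, (13) and (14), every arc in $X$ from $x\in Z_0$ to $y\in y(Q'\times N)$ has cost at least $\phi_1(y)-\phi_0(x)$. Equality holds exactly for the arcs $\omega(x,\eta)$. Hence $\Pi^*$ is optimal, and every optimal plan is concentrated on these arcs. Their endpoint $y(\sigma_\psi(x),\eta)$ is injective in $(x,\eta)$. As in the proof of Theorem 3, $\mu_1$ determines the plan. So $\Pi^*$ is the only optimal plan, and it spreads each $x$ over the circular arc $y(\sigma_\psi(x),N)$. ∎
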